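\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{asum}{Assumption}
\newtheorem{Ex}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\LL}{\mathcal L^2}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Minimax Rates for Flow-Based Synthesis of Sparse Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal studies often record each trajectory at only a few random times. Tan and Zhang (2025) showed that, under a Gaussian copula model, smooth flow matching turns such data into synthetic curves whose law is consistent in the Wasserstein distance. They gave no rate for this distance. We determine the optimal one. For a twice differentiable latent correlation and at least four noiseless observations on each of $n$ curves, as in their theorem, the minimax rate is $n^{-1/5}$. With three observations it is $n^{-1/6}$, and with two it is $n^{-1/7}$. More generally, we find the rate for every H\"older smoothness of the latent correlation and every fixed number of observations per curve. It is never faster than $n^{-1/4}$. The upper and lower bounds agree up to constants, except on a boundary set where they differ by a factor $\log n$. The marginals are unknown and may be heavy-tailed, subject to moment and H\"older conditions. The rates are attained by a closed-form pointwise flow combined with multiscale differencing of the pulled-back observations.
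\end{abstract}

\noindent{\it Keywords:} Flow matching, Gaussian copula, Minimax rate, Sparse functional data, Wasserstein distance

\section{Introduction}

A generator for functional data has to reproduce the law of a whole random curve. In many longitudinal studies it must do so without seeing any whole curve, because each subject is measured at a handful of irregular times. This article asks how accurate a generator trained on such data can be.

Means and covariances can be recovered from sparse designs by pooling subjects \citep{yao2005,zhang2016}. Optimal rates in integrated squared error are known in several settings \citep{cai2011,gupta2026,yan2026}. In these rates, a bounded number of observations per curve affects only the constant. Copula models allow the same pooling for non-Gaussian curves \citep{wilson2010,dey2023}. The Wasserstein distance between two processes, however, depends on square roots of covariance operators \citep{gelbrich1990,masarotto2019}. It is sensitive to small eigenvalues, and a squared-error rate for the covariance does not determine it.

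Flow matching \citep{lipman2023,liu2023} has a statistical theory of its own for finite-dimensional data \citep{fukumizu2025,kunkel2025,mena2025}. For functional data, \citet{shikhman2026} bounds the Wasserstein error of flow matching, with a bound that vanishes as the observation of each curve is refined. The closest work to ours is that of \citet{tan2025}, whose smooth flow matching (SFM) needs only a bounded number of observations per curve. SFM learns a one-dimensional flow at each time, pulls the data back to a latent Gaussian scale, and smooths pairwise products to estimate the latent correlation $\rho$. Their Theorem~5 assumes that $\rho$ is twice continuously differentiable and that each curve is observed without noise at least four times. It bounds the $\LL$ error for $\rho$ and concludes that the generated curve $\tilde X$ satisfies $W_2(X,\tilde X)=o_p(1)$. It gives no rate for $W_2$ and no lower bound, and we know of no later work that does so in this model.

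We replace this consistency statement by the minimax rate (Theorem~\ref{thm:main}). In the setting of \citet{tan2025}, with one added growth condition on the marginal densities, a modified SFM achieves
\[
W_2(X,\tilde X)=O_p(n^{-1/5}),
\]
and no generator has a better worst-case rate, even if it knows the marginals. The theorem covers every smoothness $\beta>0$ of $\rho$ and every fixed number $J\ge2$ of observations per curve. As Table~\ref{tab:rates} shows, the exponent itself depends on $J$. Each of the third to sixth observations can improve it, and later observations cannot. The theorem also allows Gamma, log-normal and Student-$t$ marginals, which the earlier consistency theorem excludes.

\begin{table}[ht]
\centering
\caption{Guarantees for $W_2(X,\tilde X)$. The entry marked $\dagger$ is determined up to a factor $\log n$. The other rates are minimax up to constants.}
\label{tab:rates}
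\begin{tabular}{llccccc}
\hline
 & & $J=2$ & $J=3$ & $J=4$ & $J=5$ & $J\ge6$\\
\hline
\citet{tan2025} & $\beta=2$ & -- & -- & $o_p(1)$ & $o_p(1)$ & $o_p(1)$\\
This article & $\beta=2$ & $n^{-1/7}$ & $n^{-1/6}$ & $n^{-1/5}$ & $n^{-1/5}$ & $n^{-1/5}$\\
This article & $\beta=4$ & $n^{-2/11}$ & $n^{-1/5}$ & $n^{-2/9}$ & $n^{-1/4}\,{}^\dagger$ & $n^{-1/4}$\\
\hline
\end{tabular}
\end{table}

The dependence on $J$ comes from subjects whose visits happen to be close together. A second visit falls within distance $h$ of a given one with probability of order $h$. When it does, differencing the two values reduces the variance by a factor $h^2$, which more than pays for the rarity. Close design points play a similar role in variance estimation \citep{shen2020}. Two further steps are needed in our problem. The differences must be taken on the latent scale, where an estimated pullback would contaminate them. We show that clipping the differences controls this with no derivative estimates for the pullback. We also show, by an interpolation argument, that no configuration of visits carries more information than our differences use.

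Section~\ref{sec:model} describes the model and Section~\ref{sec:method} constructs the generator. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Sparsely Observed Copula Functional Data}\label{sec:model}

Let $\cS=[0,1]$ and $\LL=\LL(\cS)$. The letters $\xi,\xi',\xi_0$ denote standard normal variables, with distribution function $\Phi$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For a matrix, $\|\cdot\|_{\op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. The symbol $\preceq$ is the positive semidefinite order on matrices or kernels. Put $x_+=\max(x,0)$ and $[x]_c=\max\{-c,\min(x,c)\}$. Fix a $C^\infty$ function $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$.

If $k$ is the largest integer strictly below $\beta$, then $\|f\|_{C^\beta}$ is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-H\"older constants of those of order $k$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters $\beta,\alpha,q,L,J$ and on the choice of $\kappa$ and of the wavelet basis. Throughout, $n$ exceeds such a constant.

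\subsection{Model and Loss}

Let $Z$ be a centered Gaussian process on $\cS$ with covariance $\rho$, where $\rho(t,t)=1$. A Gaussian copula process with continuous marginals $F_t$ has the form
\[
X(t)=g_t(Z(t)),\qquad g_t=F_t^{-1}\circ\Phi .
\]
For independent copies $X_1,\dots,X_n$ we observe $(T_{ij},X_i(T_{ij}))$, $j=1,\dots,J$, where $J\ge2$ is fixed. A \emph{generator} is a measurable map from the data to the law of a random element $\tilde X$ of $\LL$. Its loss is
\[
W_2(X,\tilde X)=\inf\big(\E\|X-\tilde X\|_{\LL}^2\big)^{1/2},
\]
where the data are held fixed and the infimum is over couplings of the two laws.

\subsection{The Gain from Nearby Observations}\label{sec:gain}

Suppose that $\rho$ has smoothness $\beta>0$. For integers $l\ge1$, $r\ge0$ and for $x\ge2$, define
\[
e_l=\min\{(\beta-2l+2)_+,2\},\qquad
G_l(x)=\int_0^1\max(y,1/x)^{-e_l}\dd y,\qquad
\Gamma_r(x)=\prod_{l=1}^rG_l(x).
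\]
Then $G_l(x)\asymp x^{(e_l-1)_+}$ if $e_l\ne1$, and $G_l(x)\asymp\log x$ if $e_l=1$. We will see that $r$ additional observations reduce the variance of an estimated wavelet coefficient at scale $1/x$ by the factor $\Gamma_r(x)$.

A covariance involves two coefficients, so we divide each subject's observations into two groups. Let $J_*=\min(J,4)$ if $\beta\le2$, and $J_*=\min(J,6)$ otherwise. The groups have sizes $r_1+1$ and $r_2+1$, where
\[
r_1=\lfloor J_*/2\rfloor-1,\qquad r_2=\lceil J_*/2\rceil-1 .
\]
The total gain is
\begin{equation}\label{eq:gamma}
\Gamma_{r_1}(x)\Gamma_{r_2}(x)\asymp x^\gamma(\log x)^\nu .
\end{equation}
Explicitly, $\gamma$ is the sum of the first $J-2$ terms of the sequence
\[
\theta_1,\ \theta_1,\ \theta_2,\ \theta_2,\ 0,\ 0,\dots,\qquad
\theta_1=\min\{(\beta-1)_+,1\},\quad \theta_2=\min\{(\beta-3)_+,1\}.
\]
The exponent $\nu$ is the same sum with $\theta_1,\theta_2$ replaced by $\mathbb I(\beta=1),\mathbb I(\beta=3)$. The rate that we establish is
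\begin{equation}\label{eq:rate}
\tau_n=\begin{cases}(n\log^\nu n)^{-\beta/(4\beta+6-2\gamma)},&\gamma<3,\\ n^{-1/4},&\gamma\ge3.\end{cases}
\end{equation}
Put $\bar\tau_n=\tau_n$ if $\gamma\ne3$, and $\bar\tau_n=\tau_n\log n$ if $\gamma=3$. The case $\gamma=3$ occurs only for $J=5$, $\beta\ge4$ and for $J\ge6$, $\beta=7/2$.

\section{Flow Matching with Multiscale Differencing}\label{sec:method}

We keep the three stages of \citet{tan2025}: fit a pointwise flow, estimate the latent dependence from pulled-back data, and push a latent sample forward. We change the estimators in the first two stages. Subjects $i\le n_1=\lfloor n/2\rfloor$ are used for the first stage and the others for the second.

\subsection{Matching the Marginal Flow}

For $i\le n_1$ write $x_i=X_i(T_{i1})$. These values are almost surely distinct. Given $\alpha\in(0,1]$, set
\[
h=\Big(\frac{\log n}n\Big)^{1/(2\alpha+1)},\qquad
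\omega_i(t)\propto\kappa\Big(\frac{T_{i1}-t}h\Big)+n^{-2},\qquad
\sigma=\frac1n\min\Big\{1,\min_{i\ne l}|x_i-x_l|\Big\},
\]
with $\sum_i\omega_i(t)=1$. At flow time $u\in[0,1]$ and location $t$, consider the kernel-weighted rectified flow loss
\begin{equation}\label{eq:loss}
\sum_{i\le n_1}\omega_i(t)\,\E_{\xi,\xi'}\Big\{x_i+\sigma\xi'-\xi-U\big((1-u)\xi+u(x_i+\sigma\xi')\big)\Big\}^2,
\end{equation}
where $\xi$ and $\xi'$ are independent. The next proposition is a weighted form of the known link between flow matching and kernel density estimation \citep{lipman2023,kunkel2025}.

\begin{Proposition}[Closed Form of the Fitted Flow]\label{prop:flow}
Let $\sigma_u^2=(1-u)^2+u^2\sigma^2$, $\dot\sigma_u=\mathrm d\sigma_u/\mathrm du$ and $z_i=(x-ux_i)/\sigma_u$. Among all measurable $U$, the loss \eqref{eq:loss} is minimized by
\begin{equation}\label{eq:V}
\hat V(u,t,x)=\frac{\sum_i\omega_i(t)\Phi'(z_i)(x_i+\dot\sigma_uz_i)}{\sum_i\omega_i(t)\Phi'(z_i)} .
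\end{equation}
The equation $\partial_u\hat\phi_{u,t}=\hat V(u,t,\hat\phi_{u,t})$, $\hat\phi_{0,t}(z)=z$, has a unique solution, which is $C^\infty$ in $(u,t,z)$. Its endpoint and the inverse of its endpoint are
\[
\hat\phi_{1,t}=\hat F_t^{-1}\circ\Phi,\qquad \hat\psi_{1,t}=\Phi^{-1}\circ\hat F_t,\qquad\text{where}\quad
\hat F_t(x)=\sum_i\omega_i(t)\Phi\Big(\frac{x-x_i}\sigma\Big).
\]
\end{Proposition}

We truncate the pullback, as is customary for normal scores \citep{liu2009}, and write
\begin{equation}\label{eq:Y}
Y(t)=\big[\hat\psi_{1,t}(X(t))\big]_{\log n}.
\end{equation}
The design density is estimated by the histogram $\hat p$ of $T_{11},\dots,T_{n_11}$ on $\lceil n^{1/3}\rceil$ equal bins, truncated to $[1/L,L]$. Here $L$ is the constant in Assumption~\ref{as:design} below.

\subsection{Latent Differencing and Generation}

We use an orthonormal wavelet basis $\{w_\lambda:\lambda\in\Lambda_j,\ j\ge j_0\}$ of $\LL$ from \citet{cohen1993}, with the scaling functions included in $\Lambda_{j_0}$. It can be chosen with any prescribed finite smoothness and with the following properties. We have $|\Lambda_j|\asymp2^j$. For $\lambda\in\Lambda_j$, $|w_\lambda|\lesssim2^{j/2}$, and $w_\lambda$ is supported in an interval $I_\lambda\subset\cS$ with $|I_\lambda|\asymp2^{-j}$ and $|I_\lambda|\le1/4$. The intervals of one level have bounded overlap. For $j>j_0$, $w_\lambda$ is orthogonal to all polynomials of degree at most $\lceil\beta\rceil$.

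Let $D_\lambda(t)=\max\{\operatorname{dist}(t,I_\lambda),|I_\lambda|\}$. For an order $r\in\{0,1,2\}$ and $\bm t=(t_0,\dots,t_r)$, define a difference $\Delta_{\bm t}$ and probability densities $\pi_{\lambda,1},\dots,\pi_{\lambda,r}$ on $\cS$ as follows.
\begin{itemize}
\item For $r=0$, $\Delta_{\bm t}f=f(t_0)$.
\item For $r=1$, $\Delta_{\bm t}f=f(t_0)-f(t_1)$ and $\pi_{\lambda,1}\propto D_\lambda^{-e_1}$.
\item For $r=2$, which is used only when $\beta>2$,
\[
\Delta_{\bm t}f=f(t_0)-f(t_1)-\frac{t_0-t_1}{t_2-t_1}\{f(t_2)-f(t_1)\}.
\]
Here $\pi_{\lambda,1}$ is uniform on $I_\lambda$, and $\pi_{\lambda,2}(t)\propto D_\lambda(t)^{-e_2}\,\mathbb I\{\operatorname{dist}(t,I_\lambda)\ge|I_\lambda|\}$.
\end{itemize}
With $v_\lambda(\bm t)^2=\prod_{l=1}^rD_\lambda(t_l)^{e_l}$, define
\begin{equation}\label{eq:S}
S_\lambda(\bm t;Y)=\frac{w_\lambda(t_0)\prod_{l=1}^r\pi_{\lambda,l}(t_l)}{\prod_{l=0}^r\hat p(t_l)}\,
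\big[\Delta_{\bm t}Y\big]_{v_\lambda(\bm t)\log n}.
\end{equation}
For $\lambda\in\Lambda_{j_0}$ we always use order $0$ and ignore $t_1,\dots,t_r$. The term subtracted from $f(t_0)$ in $\Delta_{\bm t}f$ is affine in $t_0$, so it integrates to zero against a wavelet. It therefore acts as a control variate.

Let $M\ge j_0$ be the least integer with $2^{-M\beta}\le\bar\tau_n^2$. Bold letters such as $\bm w(t)$ denote vectors indexed by $\bigcup_{j\le M}\Lambda_j$. Algorithm~\ref{alg} gives the generator. By Proposition~\ref{prop:flow}, its curves are as smooth as the wavelets.

\begin{algorithm}[ht]
\caption{Flow matching with multiscale differencing}\label{alg}
\begin{algorithmic}[1]
\State From subjects $i\le n_1$, compute $\hat\phi_{1,t}$, $\hat\psi_{1,t}$ and $\hat p$.
\State For each $i>n_1$, pull back the observations by \eqref{eq:Y}. Let $\bm S_i$ be the vector \eqref{eq:S} of order $r_1$ at the first $r_1+1$ times. Let $\bm S_i'$ be the vector of order $r_2$ at the next $r_2+1$ times. The times are taken in their sampled, unsorted order.
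\State Compute $\hat{\bm A}=(n-n_1)^{-1}\sum_{i>n_1}\bm S_i\bm S_i'^\top$. Let $\hat{\bm B}$ be $(\hat{\bm A}+\hat{\bm A}^\top)/2$ with its negative eigenvalues set to zero.
\State Draw a standard normal vector $(\xi_0,\bm\xi)$ and set
\[
W(t)=\bm w(t)^\top\hat{\bm B}^{1/2}\bm\xi+n^{-1/2}\xi_0,\qquad
\tilde Z(t)=W(t)\big/\{\bm w(t)^\top\hat{\bm B}\bm w(t)+n^{-1}\}^{1/2}.
\]
\State \textbf{Output:} $\tilde X(t)=\hat\phi_{1,t}(\tilde Z(t))$, $t\in\cS$.
\end{algorithmic}
\end{algorithm}

\section{Minimax Rates of Generation}\label{sec:theory}

For distribution functions $F$ and $G$, let
\[
\mathsf d(F,G)=\sup_x\max\Big\{\big|\sqrt{F(x)}-\sqrt{G(x)}\big|,\ \big|\sqrt{1-F(x)}-\sqrt{1-G(x)}\big|\Big\}.
\]
Fix $\beta>0$, $\alpha\in(0,1]$, $q\in(2,\infty)$ and $L\ge1$. Let $\mathcal P$ be the class of models satisfying the following conditions.

\begin{asum}\label{as:design}
The $T_{ij}$ are independent of the curves and of each other. Their common density $p_T$ is $L$-Lipschitz and takes values in $[1/L,L]$.
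\end{asum}

\begin{asum}\label{as:rho}
The latent correlation satisfies $\|\rho\|_{C^\beta}\le L$.
\end{asum}

\begin{asum}\label{as:marg}
Each $g_t$ is strictly increasing and locally absolutely continuous, with $\|g_t(\xi)\|_q\le L$ and $\|g_t'(\xi)\|_q\le L$. For all $t,s\in\cS$, $\mathsf d(F_t,F_s)\le L|t-s|^\alpha$.
\end{asum}

\begin{Ex}[Admissible Marginals]
The distance $\mathsf d$ is at most the Hellinger distance and is invariant under a common increasing transformation. Hence Gaussian and log-Gaussian processes satisfy Assumption~\ref{as:marg} with $\alpha=1$ and any $q$, if their location and positive scale functions are Lipschitz. So does a fixed Gamma marginal, for which $g'(z)=O(1+|z|)$. A fixed Student-$t$ marginal with $k$ degrees of freedom has $g'(z)=O\{(1+|z|)(1+|g(z)|)\}$, and satisfies the assumption for $q<k$.
\end{Ex}

Conditionally on the first $n_1$ subjects, define the first-stage errors
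\[
\epsilon_\phi^2=\int_\cS\|\hat\phi_{1,t}(\xi)-g_t(\xi)\|_2^2\dd t,\qquad
\epsilon_\psi^2=\int_\cS\|Y(t)-Z(t)\|_2^2\dd t,\qquad
\epsilon_p^2=\|\hat p-p_T\|_{\LL}^2 .
\]

\begin{Theorem}[Accuracy of the Marginal Flow]\label{thm:flow}
Let $\delta=(\log n/n)^{\alpha/(2\alpha+1)}$. Under Assumptions~\ref{as:design} and~\ref{as:marg},
\[
\E\epsilon_\phi^2\lesssim\delta^{2-4/q}\sqrt{\log n},\qquad
\E\epsilon_\psi^2\lesssim\delta^2\log^2n,\qquad
\E\epsilon_p^2\lesssim n^{-2/3}.
\]
\end{Theorem}

The analysis of the second stage does not depend on how the flow was fitted.

\begin{Theorem}[Generation Error for an Arbitrary Fitted Flow]\label{thm:oracle}
Suppose that Assumptions~\ref{as:design} and~\ref{as:rho} hold, and that each $g_t$ is locally absolutely continuous with $\|g_t(\xi)\|_2,\|g_t'(\xi)\|_2\le L$. Run Algorithm~\ref{alg} with any measurable forward map, any measurable pullback $(t,X(t))\mapsto Y(t)$, and any $\hat p$ with values in $[1/L,L]$, all computed from the first $n_1$ subjects. Then, conditionally on those subjects,
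\[
\E\,W_2^2(X,\tilde X)\lesssim\bar\tau_n^2+\epsilon_\phi^2+(\epsilon_\psi^2+\epsilon_p^2)\log^2n .
\]
\end{Theorem}

\begin{Theorem}[Minimax Rate of Generation]\label{thm:main}
Let $J\ge2$, let $\tau_n$ be given by \eqref{eq:rate}, and let $b=\frac{\alpha}{2\alpha+1}(1-\frac2q)$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} satisfies
\[
\sup_{\mathcal P}\big\{\E\,W_2^2(X,\tilde X)\big\}^{1/2}\lesssim\bar\tau_n+n^{-b}\log n .
\]
\item[(b)] If $L\ge L_0(\beta,q,J)$, there is $c>0$ such that every generator satisfies
\[
\sup_{\mathcal P}\Pp\{W_2(X,\tilde X)\ge c\,\tau_n\}\ge1/4 .
\]
This remains true if $p_T$ is known to be uniform and every $F_t$ is known to be $\Phi$.
\end{itemize}
Consequently, if $b>\beta/\{4\beta+2(3-\gamma)_+\}$ and $L\ge L_0$, the minimax rate is $\tau_n$ when $\gamma\ne3$. When $\gamma=3$ it lies between $n^{-1/4}$ and $n^{-1/4}\log n$.
\end{Theorem}

Under the condition on $b$, not knowing the marginals or the design costs nothing in the exponent. For $\alpha=1$ the condition holds for all $\beta$ and $J$ once $q>8$, and for $\beta=2$ once $q>5$. The two cases of \eqref{eq:rate} have different causes. When $\gamma<3$, the obstacle is the dependence between fine-scale features in distant parts of the curve. When $\gamma\ge3$, it is a single eigenvalue of order $n^{-1/2}$, which cannot be told from zero and contributes its square root to $W_2$.

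\begin{Corollary}[The Setting of Tan and Zhang]\label{cor}
Let subject $i$ have $J_i$ observations, where the $J_i\ge4$ are deterministic and bounded. Suppose that $p_T$ is positive and $C^1$, that $\rho$ is $C^2$, and that $\sup_t\E X(t)^4<\infty$. Suppose that the density $f_X(x;t)$ of $X(t)$ is positive and $C^1$, and that the maps $g_t$ are uniformly Lipschitz. If also
\begin{equation}\label{eq:growth}
|\partial_tf_X(x;t)|\le Ce^{C|x|}\qquad\text{for some }C\text{ and all }t,x,
\end{equation}
then Algorithm~\ref{alg} with $\beta=2$, $J=4$, $\alpha=2/5$ and $L$ large gives $W_2(X,\tilde X)=O_p(n^{-1/5})$. For the same $J_i$, no generator has a smaller order of error uniformly over $\mathcal P$ with $\beta=2$.
\end{Corollary}

\begin{remark}[Relation to the Consistency Theorem for SFM]
On the domain $[0,1]$, every hypothesis of Corollary~\ref{cor} except \eqref{eq:growth} follows from those of Theorem~5 of \citet{tan2025}. In particular, their Lipschitz condition on the true vector field makes $g_t$ uniformly Lipschitz, by Gr\"onwall's inequality. Condition \eqref{eq:growth} limits the growth of a derivative that they assume to be continuous. Theorem~\ref{thm:oracle} does not need \eqref{eq:growth}, and it also applies when their spline vector field is used in the first stage.
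\end{remark}

\section{Discussions}\label{sec:disc}

We have determined how accurately a Gaussian copula process can be synthesized from a fixed number of noiseless observations per curve. The answer depends on that number through the order of the differences it permits, and it is attained by a generator with the pointwise flow structure of SFM.

The results have several limits. A factor $\log n$ separates the bounds when $\gamma=3$. When the marginals are so rough or heavy-tailed that $n^{-b}\log n$ dominates, we do not claim optimality. The upper bound is for Algorithm~\ref{alg}, whose tuning uses $\alpha$, $\beta$ and $L$. We do not determine the rate of the original surface smoother, and we have not studied finite-sample performance or privacy. Finally, the gain from nearby visits relies on noiseless measurements. Measurement error, a growing number of visits and non-Gaussian copulas each require a separate analysis.

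\begin{thebibliography}{99}
\bibitem[Bourarach et al.(2026)]{bourarach2026} Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.
\bibitem[Cai and Yuan(2011)]{cai2011} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
\bibitem[Cohen et al.(1993)]{cohen1993} Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.} 1, 54--81.
\bibitem[Dey et al.(2023)]{dey2023} Dey, D., Ghosal, R., Merikangas, K. and Zipunnikov, V. (2023). Functional principal component analysis for continuous non-Gaussian, truncated, and discrete functional data. arXiv:2306.15084.
\bibitem[Fukumizu et al.(2025)]{fukumizu2025} Fukumizu, K., Suzuki, T., Isobe, N., Oko, K. and Koyama, M. (2025). Flow matching achieves almost minimax optimal convergence. \emph{ICLR}.
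\bibitem[Gelbrich(1990)]{gelbrich1990} Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147, 185--203.
\bibitem[Gupta and Sriperumbudur(2026)]{gupta2026} Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.
\bibitem[Kunkel and Trabs(2025)]{kunkel2025} Kunkel, L. and Trabs, M. (2025). On the minimax optimality of flow matching through the connection to kernel density estimation. arXiv preprint.
\bibitem[Lipman et al.(2023)]{lipman2023} Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. \emph{ICLR}.
\bibitem[Liu et al.(2009)]{liu2009} Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.} 10, 2295--2328.
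\bibitem[Liu et al.(2023)]{liu2023} Liu, X., Gong, C. and Liu, Q. (2023). Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}.
\bibitem[Masarotto et al.(2019)]{masarotto2019} Masarotto, V., Panaretos, V. M. and Zemel, Y. (2019). Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. \emph{Sankhya A} 81, 172--213.
\bibitem[Mena et al.(2025)]{mena2025} Mena, G., Kuchibhotla, A. K. and Wasserman, L. (2025). Statistical properties of rectified flow. arXiv:2511.03193.
\bibitem[Powers and St{\o}rmer(1970)]{powers1970} Powers, R. T. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1--33.
\bibitem[Shen et al.(2020)]{shen2020} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.
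\bibitem[Shikhman(2026)]{shikhman2026} Shikhman, L. J. (2026). Discretization and statistical consistency of functional flow matching. arXiv:2608.04531.
\bibitem[Stein(1999)]{stein1999} Stein, M. L. (1999). \emph{Interpolation of Spatial Data}. Springer.
\bibitem[Tan and Zhang(2025)]{tan2025} Tan, J. and Zhang, A. R. (2025). Smooth flow matching for synthesizing functional data. arXiv:2508.13831.
\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yan and Yao(2026)]{yan2026} Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\bibitem[Yao et al.(2005)]{yao2005} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.
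\bibitem[Zhang and Wang(2016)]{zhang2016} Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44, 2281--2321.
\end{thebibliography}

\appendix
\section{Theoretical Proofs}

\subsection{Proof of Proposition~\ref{prop:flow}}

\begin{proof}
Draw an index $i$ with probability $\omega_i(t)$. The minimizer of \eqref{eq:loss} is the conditional mean of $x_i+\sigma\xi'-\xi$ given the argument of $U$. The variable $(1-u)\xi+u\sigma\xi'$ has variance $\sigma_u^2$, and its covariance with $\sigma\xi'-\xi$ is $\sigma_u\dot\sigma_u$. Gaussian conditioning and Bayes' rule give \eqref{eq:V}.

Let $H_{u,t}(x)=\sum_i\omega_i(t)\Phi(z_i)$. Since $\partial_xz_i=1/\sigma_u$ and $\partial_uz_i=-(x_i+\dot\sigma_uz_i)/\sigma_u$, we have $\partial_uH+\hat V\partial_xH=0$. Also $\partial_xH>0$, $H_{0,t}=\Phi$ and $H_{1,t}=\hat F_t$. By the implicit function theorem, $H_{u,t}^{-1}\circ\Phi$ is smooth and solves the flow equation. The solution is unique because $\hat V$ is smooth.
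\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

\begin{proof}
The histogram has squared bias and integrated variance $O(n^{-2/3})$, and truncation can only reduce its error. This proves the third bound. For the other two, fix $t$. All bounds below are uniform in $t$.

\step{Deviation of the distribution function.}
By Chernoff's bound, with probability $1-O(1/n)$ at least a constant multiple of $nh$ of the $T_{i1}$ lie within $h/2$ of $t$. Condition on such times. Then $\bar\omega=\max_i\omega_i(t)\lesssim1/(nh)$, and the indices with $|T_{i1}-t|\ge h$ have total weight $O(1/n)$. Put
\[
\bar F=\sum_i\omega_i(t)F_{T_{i1}},\qquad F^0(x)=\sum_i\omega_i(t)\mathbb I(x_i\le x).
\]
The triangle inequality in the weighted $\ell^2$ norm gives
\[
\mathsf d(\bar F,F_t)^2\le\sum_i\omega_i(t)\,\mathsf d(F_{T_{i1}},F_t)^2\lesssim h^{2\alpha}+1/n\lesssim\delta^2 .
\]
Let $y=3\bar\omega\log n\lesssim\delta^2$. At a fixed $x$, Bernstein's inequality gives $|F^0-\bar F|\le\{2y\bar F(1-\bar F)\}^{1/2}+y$ with probability at least $1-2n^{-3}$. For $v,v'\ge0$, the inequality $|v'-v|\le\sqrt{2yv}+y$ implies $|\sqrt{v'}-\sqrt v|\le3\sqrt y$, as one sees by treating $v\ge y$ and $v<y$ separately. Apply this to both tails at points where $\bar F=1/n,\dots,(n-1)/n$. A union bound and monotonicity yield $\mathsf d(F^0,\bar F)\le3\sqrt y+n^{-1/2}$.

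For every $x$, at most one $x_i$ satisfies $|x-x_i|<n\sigma/2$. Hence
\[
\mathsf d(\hat F_t,F^0)^2\le\sup_x|\hat F_t(x)-F^0(x)|\le\bar\omega+\Phi(-n/2)\lesssim\delta^2 .
\]
Altogether, for a constant multiple $\delta_1$ of $\delta$, the event $\mathcal E=\{\mathsf d(\hat F_t,F_t)\le\delta_1\}$ has probability $1-O(1/n)$.

\step{Comparison of normal scores.}
Let $a(z)=\Phi(-|z|)$ and $\mathcal C=\{z:a(z)\ge16\delta_1^2\}$. Suppose that $z\in\mathcal C$, $z'\in[-\infty,\infty]$, and $|\sqrt{\Phi(\pm z')}-\sqrt{\Phi(\pm z)}|\le\delta_1$ for both signs. Then $z'$ is finite, and for every $y$ between $z$ and $z'$,
\begin{equation}\label{eq:close}
a(y)\asymp a(z),\qquad|\Phi(y)-\Phi(z)|\lesssim\delta\sqrt{a(z)},\qquad|z'-z|\lesssim\delta/\sqrt{a(z)} .
\end{equation}
Indeed, by symmetry we may take $z\le0$. Then $\frac9{16}\Phi(z)\le\Phi(y)\le\frac{25}{16}\Phi(z)\le\frac{25}{32}$, which gives the first two claims. The third follows from the second and $\Phi'(y)\gtrsim a(y)$.

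Let $\xi$ be independent of the data. The event $\mathcal B=\mathcal E^c\cup\{\xi\notin\mathcal C\}$ has probability $O(\delta^2)$.

\step{The pullback.}
On $\mathcal E$, \eqref{eq:close} applies to $z\in\mathcal C$ and $z'=\hat\psi_{1,t}(g_t(z))$. Since $\mathcal C\subset[-\log n,\log n]$, truncating $z'$ does not increase its distance from $z$. The mean squared error off $\mathcal B$ is thus at most a constant times
\[
\delta^2\int_{\mathcal C}a(z)^{-1}\dd\Phi(z)\lesssim\delta^2\log n .
\]
On $\mathcal B$ it is at most $\E\{(\log n+|\xi|)^2\mathbb I_{\mathcal B}\}\lesssim\delta^2\log^2n$.

\step{The forward map.}
On $\mathcal E$, \eqref{eq:close} also applies to $z\in\mathcal C$ and $z'=\Phi^{-1}(F_t(\hat\phi_{1,t}(z)))$. As $z'$ is finite, $\hat\phi_{1,t}(z)=g_t(z')$. By Cauchy--Schwarz and \eqref{eq:close}, for some constants $c,C>0$,
\[
\{g_t(z')-g_t(z)\}^2\lesssim\delta\int_{a(y)\ge c\delta^2}\frac{g_t'(y)^2}{\sqrt{a(y)}}\,
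\mathbb I\big\{|\Phi(y)-\Phi(z)|\le C\delta\sqrt{a(y)}\big\}\dd y .
\]
Integration against $\mathrm d\Phi(z)$ gives at most a constant times $\delta^2\int_{a(y)\ge c\delta^2}g_t'(y)^2\dd y$. This interval has length $O(\sqrt{\log n})$, and $\Phi'\gtrsim\delta^2$ on it. By H\"older's inequality, the error off $\mathcal B$ is therefore
\[
\lesssim\delta^2\sqrt{\log n}\,\big(\delta^{-2}\E|g_t'(\xi)|^q\big)^{2/q}\lesssim\delta^{2-4/q}\sqrt{\log n}.
\]
The weights depend only on the times, so $\E|\hat\phi_{1,t}(\xi)|^q=\E\sum_i\omega_i(t)|x_i+\sigma\xi'|^q\lesssim1$. By H\"older's inequality again, the error on $\mathcal B$ is $\lesssim\Pp(\mathcal B)^{1-2/q}\lesssim\delta^{2-4/q}$. Integrating over $t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
Condition on the first $n_1$ subjects. Write $m=2^M$, so that $m^{-\beta}\asymp\bar\tau_n^2$ and $M\asymp\log n$. Put
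\[
\zeta_\lambda=\langle Z,w_\lambda\rangle,\qquad
\eta(t)=\|Y(t)-Z(t)\|_2^2+\{\hat p(t)-p_T(t)\}^2,\qquad
\epsilon^2=\int_\cS\eta=\epsilon_\psi^2+\epsilon_p^2 .
\]
For $\lambda\in\Lambda_j$ with $j>j_0$, subtract from $\rho$ its Taylor polynomial at a point of $I_\lambda^2$. The vanishing moments give $\E\zeta_\lambda^2\lesssim2^{-j\beta}(\int|w_\lambda|)^2\lesssim2^{-j(\beta+1)}$. Therefore
\begin{equation}\label{eq:trunc}
\E\|Z-\bm w^\top\bm\zeta\|_{\LL}^2\lesssim m^{-\beta}.
\end{equation}

\step{Properties of the weights.}
Fix an order $r$ and a level $j$. For $\lambda\in\Lambda_j$, let $\pi_{\lambda,0}$ be uniform on $I_\lambda$, and let $\mu_\lambda$ be the law with density $\prod_{l=0}^r\pi_{\lambda,l}(t_l)$. Then $|w_\lambda|\lesssim2^{-j/2}\pi_{\lambda,0}$ and $w_\lambda^2\lesssim\pi_{\lambda,0}$.

For $l\ge1$, the density $\pi_{\lambda,l}$ is proportional to $D_\lambda^{-e_l}$ on its support, with normalizing constant $\asymp G_l(2^j)$. For $r=2$ this uses $e_1=2$ and the fact that one component of $\cS\setminus I_\lambda$ has length at least $3/8$. Since $e_1+e_2\le\beta$, we obtain
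\begin{equation}\label{eq:w1}
v_\lambda(\bm t)^2\prod_{l=1}^r\pi_{\lambda,l}(t_l)\lesssim\frac1{\Gamma_r(2^j)},\qquad 2^{-j\beta}\lesssim v_\lambda(\bm t)^2\le1 .
\end{equation}
For $s\in I_\lambda$ we have $\max(|t-s|,2^{-j})\lesssim D_\lambda(t)$. Averaging over $s\in I_\lambda$ and using bounded overlap gives $\sum_{\lambda\in\Lambda_j}D_\lambda(t)^{-e_l}\lesssim2^jG_l(2^j)$. Thus $\sum_{\lambda\in\Lambda_j}\pi_{\lambda,l}\lesssim2^j$ for $l\ge1$, and bounded overlap gives the same for $l=0$. With $\eta(\bm t)=\sum_{l=0}^r\eta(t_l)$, it follows that
\begin{equation}\label{eq:w2}
\sum_{\lambda\in\Lambda_j}\int\eta(\bm t)\dd\mu_\lambda\lesssim2^j\epsilon^2 .
\end{equation}
On the support of $\mu_\lambda$, the coefficients of $\Delta_{\bm t}$ are at most $2$ in absolute value. There, this fact and Lemma~\ref{lem:diff} give
\begin{equation}\label{eq:w3}
\|\Delta_{\bm t}(Y-Z)\|_2^2\lesssim\eta(\bm t),\qquad\|\Delta_{\bm t}Z\|_2\lesssim v_\lambda(\bm t).
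\end{equation}
Below, $[\cdot]$ denotes clipping at $v_\lambda(\bm t)\log n$, and $S_\lambda$ is \eqref{eq:S} at the random times of one subject with curve $X$.

\step{Conditional means.}
Let $U_\lambda=\E(S_\lambda\mid X)$ and $\chi(\bm t)=\prod_{l=0}^rp_T(t_l)/\hat p(t_l)$. If $r\ge1$, then $w_\lambda$ is orthogonal to affine functions. For every order we therefore have
\[
U_\lambda-\zeta_\lambda=\int w_\lambda(t_0)\prod_{l=1}^r\pi_{\lambda,l}(t_l)\,\big(\chi[\Delta_{\bm t}Y]-\Delta_{\bm t}Z\big)\dd\bm t .
\]
Split the last factor as
\[
\chi\big([\Delta_{\bm t}Y]-[\Delta_{\bm t}Z]\big)+\chi\big([\Delta_{\bm t}Z]-\Delta_{\bm t}Z\big)+(\chi-1)\Delta_{\bm t}Z .
\]
We have $\chi\lesssim1$ and $(\chi-1)^2\lesssim\eta(\bm t)$, and clipping is $1$-Lipschitz. By \eqref{eq:w3}, the first and third terms have mean square $O(\eta(\bm t))$. The second has mean square $O(n^{-2})$, by the Gaussian tail bound. Jensen's inequality and \eqref{eq:w2} now give
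\begin{equation}\label{eq:bias}
\E\|\bm U-\bm\zeta\|^2\lesssim\sum_{j\le M}2^{-j}\sum_{\lambda\in\Lambda_j}\int\{\eta(\bm t)+n^{-2}\}\dd\mu_\lambda\lesssim(\epsilon^2+n^{-2})\log n .
\end{equation}

\step{Conditional second moments.}
Let $Q_j=\sum_{\lambda\in\Lambda_j}\E(S_\lambda^2\mid X)$. For real $x,y$ and $c>0$, we have $|[x+y]_c|\le|x|+\min(|y|,c)$, so $[x+y]_c^2\le2x^2+2c|y|$. Since $\Delta_{\bm t}Z$ is Gaussian, \eqref{eq:w3} yields
\[
\big\|[\Delta_{\bm t}Y]^2\big\|_2\lesssim v_\lambda^2+v_\lambda\sqrt{\eta(\bm t)}\log n\lesssim v_\lambda^2+\eta(\bm t)\log^2n .
\]
By Minkowski's inequality, \eqref{eq:w1} and \eqref{eq:w2}, for $j\le M$,
\begin{equation}\label{eq:Q}
\|Q_j\|_2\lesssim\frac1{\Gamma_r(2^j)}\sum_{\lambda\in\Lambda_j}\int\frac{\|[\Delta_{\bm t}Y]^2\|_2}{v_\lambda^2}\dd\mu_\lambda
\lesssim\frac{2^j\,\Omega}{\Gamma_r(2^j)},\qquad\Omega=1+m^\beta\epsilon^2\log^2n .
\end{equation}
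Using order $0$ at the fixed level $j_0$ changes only the constant.

\step{Error in trace norm.}
Let $\bm U,Q_j$ refer to the first group of observations and $\bm U',Q'_k$ to the second. The two groups are independent given $X$, so $\bm A:=\E\hat{\bm A}=\E\,\bm U\bm U'^\top$. (\citet{bourarach2026} use the same splitting for distributional data.) The block of $\hat{\bm A}-\bm A$ indexed by $\Lambda_j\times\Lambda_k$ has rank $O(2^{\min(j,k)})$. Its expected squared Frobenius norm is at most $\E(Q_jQ_k')/(n-n_1)$. By Cauchy--Schwarz and \eqref{eq:Q},
\begin{equation}\label{eq:sum}
\E\|\hat{\bm A}-\bm A\|_*\lesssim\frac\Omega{\sqrt n}\sum_{j,k\le M}\bigg\{\frac{2^{\min(j,k)+j+k}}{\Gamma_{r_1}(2^j)\Gamma_{r_2}(2^k)}\bigg\}^{1/2}.
\end{equation}
Write $\Gamma_{r_i}(x)\asymp x^{\gamma_i}(\log x)^{\nu_i}$, so that $\gamma=\gamma_1+\gamma_2$, $\nu=\nu_1+\nu_2$ and $0\le\gamma_2-\gamma_1\le1$. Then
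\[
\min(j,k)\le\tfrac12(1+\gamma_1-\gamma_2)j+\tfrac12(1-\gamma_1+\gamma_2)k .
\]
The double sum in \eqref{eq:sum} is thus at most a constant times
\[
\prod_{i=1}^2\sum_{j\le M}2^{j(3-\gamma)/4}j^{-\nu_i/2}\lesssim
\begin{cases}m^{(3-\gamma)/2}M^{-\nu/2},&\gamma<3,\\ M^2,&\gamma=3,\\ 1,&\gamma>3.\end{cases}
\]
In each case this is $O(\sqrt n\,m^{-\beta})$, by the choice of $M$. Hence
\begin{equation}\label{eq:trace}
\E\|\hat{\bm A}-\bm A\|_*\lesssim m^{-\beta}+\epsilon^2\log^2n .
\end{equation}

\step{Passage to a positive semidefinite matrix.}
Let $\bar{\bm U}=(\bm U+\bm U')/2$, $\bm B=\E\,\bar{\bm U}\bar{\bm U}^\top$ and $\hat{\bm A}_s=(\hat{\bm A}+\hat{\bm A}^\top)/2$. By polarization,
\[
\tfrac12(\bm A+\bm A^\top)=\bm B-\tfrac14\E(\bm U-\bm U')(\bm U-\bm U')^\top .
\]
Let $\bm P$ project onto the negative eigenspace of $\hat{\bm A}_s$. Since $\bm B\succeq0$,
\[
\|\hat{\bm B}-\hat{\bm A}_s\|_*=-\operatorname{tr}(\bm P\hat{\bm A}_s)\le\operatorname{tr}\{\bm P(\bm B-\hat{\bm A}_s)\}\le\|\bm B-\hat{\bm A}_s\|_* .
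\]
Combining the last two displays gives
\begin{equation}\label{eq:B}
\|\hat{\bm B}-\bm B\|_*\le2\|\hat{\bm A}-\bm A\|_*+\tfrac12\E\|\bm U-\bm U'\|^2 .
\end{equation}

\step{Construction of a coupling.}
Now hold all the data fixed. Following the idea behind the bound of \citet{gelbrich1990}, let $(Z,\bm\zeta^*)$ be centered and jointly Gaussian, with the same second moments as $(Z,\bar{\bm U})$. Then $\E\|\bm\zeta^*-\bm\zeta\|^2=\E\|\bar{\bm U}-\bm\zeta\|^2$. By adding independent normal coordinates on the kernel of $\bm B$, write $\bm\zeta^*=\bm B^{1/2}\bm\xi$, where $\bm\xi$ is standard normal and jointly Gaussian with $Z$. Use this $\bm\xi$ and an independent $\xi_0$ in Algorithm~\ref{alg}.

For positive semidefinite matrices, $\|\hat{\bm B}^{1/2}-\bm B^{1/2}\|_F^2\le\|\hat{\bm B}-\bm B\|_*$ \citep[Lemma~4.1]{powers1970}. With \eqref{eq:trunc}, this gives
\begin{equation}\label{eq:WZ}
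\E\|W-Z\|_{\LL}^2\lesssim\|\hat{\bm B}-\bm B\|_*+\E\|\bar{\bm U}-\bm\zeta\|^2+m^{-\beta}+n^{-1}.
\end{equation}
Since $\|Z(t)\|_2=1$, we have $\|\tilde Z(t)-W(t)\|_2=|1-\|W(t)\|_2|\le\|W(t)-Z(t)\|_2$. The pair $(Z(t),\tilde Z(t))$ is jointly Gaussian with standard marginals. By Lemma~\ref{lem:hermite},
\[
\|X(t)-\tilde X(t)\|_2\le2L\|W(t)-Z(t)\|_2+\|g_t(\xi)-\hat\phi_{1,t}(\xi)\|_2 .
\]
Square this, integrate over $t$, and average over the second-stage data. The theorem follows from \eqref{eq:bias}, \eqref{eq:trace}, \eqref{eq:B} and \eqref{eq:WZ}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:flow} and~\ref{thm:oracle}, since every first-stage term is $O(n^{-2b}\log^2n)$.

For part (b), take $p_T=1$ and $X=Z$. Assumptions~\ref{as:design} and~\ref{as:marg} hold for large $L$. We use the inequalities of Le Cam and Fano in the following form \citep[Chapter~2]{tsybakov2009}. Suppose that $k$ models, with data laws $P_1,\dots,P_k$, have curve laws at pairwise $W_2$ distance at least $2\tau$. Then every generator has error at least $\tau$ with probability at least $1/4$ under one of them, in either of two cases:
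\begin{itemize}
\item $k=2$ and $\mathrm{KL}(P_1\|P_2)\le1/2$;
\item $k\ge4$ and $\max_i\mathrm{KL}(P_i\|P_0)\le\frac14\log k$ for some law $P_0$.
\end{itemize}
Also, $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Hence, if $\bm\Sigma_0$ is positive definite and $\bm\Sigma\succeq\bm\Sigma_0/2$,
\begin{equation}\label{eq:KL}
\mathrm{KL}\{\mathcal N(0,\bm\Sigma)\|\mathcal N(0,\bm\Sigma_0)\}\le\tfrac12\|\bm\Sigma_0^{-1/2}(\bm\Sigma-\bm\Sigma_0)\bm\Sigma_0^{-1/2}\|_F^2 .
\end{equation}
Below, $\bm T=(T_1,\dots,T_J)$ denotes the times of one subject.

\step{The bound $n^{-1/4}$.}
For $0<\varepsilon\le1/2$, consider the correlation functions
\[
\rho_0(t,s)=\frac1J\sum_{k=1}^J\cos\{2\pi k(t-s)\},\qquad
\rho_1(t,s)=(1-\varepsilon)\rho_0(t,s)+\varepsilon\cos\{2\pi(J+1)(t-s)\}.
\]
Both satisfy Assumption~\ref{as:rho} for large $L$. Let $\bm\Sigma_0,\bm\Sigma_1$ be their matrices at $\bm T$. Put $z_j=e^{2\pi\mathrm iT_j}$ and $\bm z_k=(z_j^k)_{j\le J}$. For real $\bm x$, we have $\bm x^\top\bm\Sigma_0\bm x=J^{-1}\sum_{k\le J}|\bm x^\top\bm z_k|^2$. Thus $\bm\Sigma_0$ is almost surely invertible, by Vandermonde's determinant.

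Expanding the polynomial $z\prod_j(z-z_j)$, which vanishes at every $z_j$, shows that $\bm z_{J+1}=\sum_{k=1}^Jc_k\bm z_k$ with $\sum|c_k|\le2^J$. Therefore
\[
(1-\varepsilon)\bm\Sigma_0\preceq\bm\Sigma_1\preceq(1+J4^J\varepsilon)\bm\Sigma_0 .
\]
By \eqref{eq:KL}, the divergence for $n$ subjects is $O(n\varepsilon^2)$. The coefficient of $Z$ on $\sqrt2\cos\{2\pi(J+1)t\}$ is zero under $\rho_0$ and has variance $\varepsilon/2$ under $\rho_1$. The two curve laws are thus at distance at least $\sqrt{\varepsilon/2}$. Taking $\varepsilon$ to be a small multiple of $n^{-1/2}$ proves (b) for $\gamma\ge3$. From now on, let $\gamma<3$.

\step{A base kernel.}
Let $\beta'=\beta+1/2$ if $\beta$ is an even integer, and $\beta'=\beta$ otherwise. Let $K$ be the Mat\'ern function with $K(0)=1$ and spectral density proportional to $(1+\omega^2)^{-(\beta'+1)/2}$. Because $\beta'/2$ is not an integer, $K(t)=A_1(t^2)+|t|^{\beta'}A_2(t^2)$ with $A_1,A_2$ entire, and $K$ and its derivatives decay exponentially \citep[Section~2.7]{stein1999}. Hence $\|K\|_{C^\beta(\mathbb R)}<\infty$.

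Write $\mathcal F$ for the Fourier transform. The squared reproducing kernel norm $\|f\|_K^2$ is a constant multiple of $\int|\mathcal Ff(\omega)|^2(1+\omega^2)^{(\beta'+1)/2}\dd\omega$. The reproducing property and a change of variables give, for $0<R\le1$,
\begin{equation}\label{eq:rkhs}
\Big\{\sum_jx_jf(t_j)\Big\}^2\le\|f\|_K^2\sum_{j,l}x_jx_lK(t_j-t_l),\qquad
\Big\|f\Big(\frac{\cdot-c}R\Big)\Big\|_K^2\le R^{-\beta'}\|f\|_K^2 .
\end{equation}
Let $m=8d$, where $d$ is a large integer, so that $m>16$ and $m^{-\beta}\le1/2$. Redefine
\[
\rho_0(t,s)=(1-m^{-\beta})K(t-s)+m^{-\beta}K(m(t-s)).
\]

\step{The alternatives.}
Let $N=\lceil\beta\rceil+1$, and let $f$ be the derivative $\kappa^{(N)}$ rescaled so that $\int f^2=1$. For $a\le d$, put $c_a=1/8+2(a-1)/m$ and $c_{d+a}=c_a+1/2$. The $2d$ functions $f_a(t)=f(m(t-c_a))$ have supports in $\cS$ with disjoint interiors.

For an absolute constant $C$, at least half of all $d\times d$ sign matrices have operator norm at most $C\sqrt d$ \citep[Theorem~4.4.5]{vershynin2018}. By Hoeffding's inequality, a Hamming ball of radius $d^2/4$ contains at most a fraction $e^{-d^2/8}$ of all sign matrices. Greedy selection and rescaling therefore give a family $\mathcal T$ with
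\[
|\mathcal T|\ge e^{d^2/8}/2,\qquad\|\Theta\|_{\op}\le1,\qquad\|\Theta-\Theta'\|_F^2\gtrsim d\quad\text{for distinct }\Theta,\Theta'\in\mathcal T.
\]
For a small constant $c_0>0$, define
\[
\rho_\Theta(t,s)=\rho_0(t,s)+c_0m^{-\beta}\sum_{a,a'\le d}\Theta_{aa'}\{f_a(t)f_{d+a'}(s)+f_{d+a'}(t)f_a(s)\}.
\]
The perturbation vanishes on the diagonal, and its derivatives of order $i$ are $O(m^{i-\beta})$. Thus $\rho_\Theta(t,t)=1$, and $\|\rho_\Theta\|_{C^\beta}$ is bounded uniformly in $m$ and $\Theta$.

To check positivity, take points $t_j$ and reals $x_j$, and put $y_a=\sum_jx_jf_a(t_j)$. The function $H=\sum_ay_af(\cdot-mc_a)$ satisfies $\|H\|_K^2\lesssim\int\{H^2+(H^{(N)})^2\}\lesssim\|\bm y\|^2$, by disjointness of supports. Also $\sum_jx_jH(mt_j)=\|\bm y\|^2$. By \eqref{eq:rkhs},
\[
\|\bm y\|^2\lesssim\sum_{j,l}x_jx_lK(m(t_j-t_l))\le m^\beta\sum_{j,l}x_jx_l\rho_0(t_j,t_l).
\]
The quadratic form of the perturbation is at most $c_0m^{-\beta}\|\bm y\|^2$ in absolute value. For small $c_0$ we conclude that
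\begin{equation}\label{eq:sandwich}
\tfrac12\rho_0\preceq\rho_\Theta\preceq\tfrac32\rho_0 .
\end{equation}
In particular, every $\rho_\Theta$ defines a model in $\mathcal P$.

\step{Separation.}
The functions $\sqrt mf_a$ are orthonormal. Let $\bm C_\Theta$ be the covariance matrix of the coefficients of $Z$ on them. The spectral density of $\rho_0$ is at most a constant times
\[
(1+\omega^2)^{-(\beta+1)/2}+m^{-\beta-1}\lesssim m^{-\beta-1}\{1+(m/\omega)^{2N}\}.
\]
For any $\bm y$, the function $H=\sum_ay_a\sqrt mf_a$ equals $m^{-N}\tilde H^{(N)}$, where $\tilde H$ is a constant multiple of $\sum_ay_a\sqrt m\,\kappa(m(\cdot-c_a))$. Thus $(m/\omega)^{2N}|\mathcal FH|^2=|\mathcal F\tilde H|^2$ and $\int(H^2+\tilde H^2)\lesssim\|\bm y\|^2$. Plancherel's identity and \eqref{eq:sandwich} give $\|\bm C_\Theta\|_{\op}\lesssim m^{-\beta-1}$.

By construction, $\|\bm C_\Theta-\bm C_{\Theta'}\|_F^2=2c_0^2m^{-2\beta-2}\|\Theta-\Theta'\|_F^2\gtrsim m^{-2\beta-1}$. Orthogonal projection does not increase $W_2$. By Lemma~\ref{lem:sep}, the curve laws for distinct $\Theta,\Theta'$ are therefore at distance
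\begin{equation}\label{eq:sepm}
W_2\gtrsim m^{-\beta-1/2}\,m^{(\beta+1)/2}=m^{-\beta/2}.
\end{equation}

\step{Information about one bump.}
Let $\bm\Sigma_0$ be the matrix of $\rho_0$ at $\bm T$. It is almost surely invertible, since the spectral density is positive. Put $\mathcal I_a=f_a(\bm T)^\top\bm\Sigma_0^{-1}f_a(\bm T)$. Since $\rho_0\succeq K/2$, \eqref{eq:rkhs} implies
\begin{equation}\label{eq:interp}
\mathcal I_a\le2\|H\|_K^2\qquad\text{for every function $H$ with }H(\bm T)=f_a(\bm T).
\end{equation}
Let $s_0\le\dots\le s_{J-1}$ be the ordered distances $|T_j-c_a|$, and set $s_l=\infty$ for $l\ge J$. Put $D_l=\min\{\max(s_l,1/m),1/8\}$ and $\ell=\lfloor\beta'/2\rfloor$. Let $e_l'=2$ for $l\le\ell$, $e'_{\ell+1}=\beta'-2\ell$, and $e_l'=0$ for larger $l$. We claim that
\begin{equation}\label{eq:info}
\mathcal I_a\lesssim\mathbb I(s_0<1/m)\prod_{l=1}^{\ell+1}D_l^{-e_l'} .
\end{equation}

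If $s_0\ge1/m$, then $f_a(\bm T)=0$. Suppose that $s_0<1/m$, and let $R=D_{\ell+1}$. If $R\le2/m$, the product in \eqref{eq:info} is at least $(m/2)^{\beta'}$, and the choice $H=f_a$ suffices, by \eqref{eq:rkhs}.

Now let $R>2/m$. Then $R\le s_{\ell+1}$, so only the times with ranks $0,\dots,\ell$ can lie at distance less than $R$ from $c_a$. Call such a time \emph{inner} if its distance is at most $2/m$, and \emph{outer} otherwise. Let there be $i+1\ge1$ inner times, and set
\[
P_{\rm out}(t)=\prod_{T_j\text{ outer}}\frac{T_j-t}{T_j-c_a}.
\]
On the support of $f_a$, each factor lies in $[1/2,3/2]$ and has slope at most $m/2$ in absolute value. Hence $f_a/P_{\rm out}$, extended by zero, is smooth with $k$th derivative $O(m^k)$. Let $P_{\rm in}$ be its interpolating polynomial of degree at most $i$ at the inner times. The divided differences of order $k$ are $O(m^k)$, so Newton's formula gives $|P_{\rm in}(t)|\lesssim(mR)^i$ for $|t-c_a|\le R$. On the same interval, an outer factor of rank $l$ is at most $2R/D_l$ in absolute value. Inner ranks have $D_l\asymp1/m$, and $D_l\le R$ for all $l\le\ell$. Thus $P=P_{\rm in}P_{\rm out}$ has degree at most $\ell$ and satisfies
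\[
\sup_{|t-c_a|\le R}|P(t)|\lesssim\prod_{l=1}^\ell(R/D_l).
\]

Take $H(t)=\kappa((t-c_a)/R)P(t)$. At a design time with distance below $1/m$, the cutoff equals $1$ and $P=f_a$. At one with distance in $[1/m,R)$, both $P$ and $f_a$ vanish. At the remaining times, the cutoff and $f_a$ vanish. Hence $H(\bm T)=f_a(\bm T)$. By \eqref{eq:rkhs} and the equivalence of norms on polynomials of degree at most $\ell$,
\[
\|H\|_K^2\lesssim R^{-\beta'}\prod_{l=1}^\ell(R/D_l)^2=\prod_{l=1}^{\ell+1}D_l^{-e_l'} .
\]
With \eqref{eq:interp}, this proves \eqref{eq:info}.

\step{Averaging over the design.}
Fix $a,a'\le d$. The open windows of radius $1/8$ around $c_a$ and $c_{d+a'}$ are disjoint subsets of $\cS$. The right side of \eqref{eq:info} depends only on the times in the corresponding window. Condition on which indices fall in each window, and let there be $k$ and $k'$ of them. If $k$ or $k'$ is zero, then $\mathcal I_a\mathcal I_{d+a'}=0$. Otherwise, the $k+k'$ distances to the respective centers are independent and uniform on $[0,1/8]$.

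Bound each function of the ordered distances by its sum over all orderings, and integrate. The indicator contributes $O(1/m)$. The factor of rank $l\le k-1$ contributes $O(G_l(m))$, because either $e_l'=e_l$, or $e_l'=1/2$ and $e_l=0$. Factors of higher rank are constants. The second window is treated in the same way. Hence
\[
\E(\mathcal I_a\mathcal I_{d+a'})\lesssim m^{-2}\max_{k,k'\ge1,\ k+k'\le J}\Gamma_{k-1}(m)\Gamma_{k'-1}(m).
\]
Since $G_1\ge G_2\ge\dots\ge1$, the maximum is attained at $k=\lfloor J/2\rfloor$ and $k'=\lceil J/2\rceil$. It equals $\Gamma_{r_1}(m)\Gamma_{r_2}(m)$. This is immediate if $J=J_*$. If $J>J_*$ and $\beta\le2$, then $G_l=1$ for $l\ge2$. If $J>J_*$ and $\beta>2$, then $\gamma<3$ forces $\beta<7/2$, so $G_l=1$ for $l\ge3$. By \eqref{eq:gamma},
\begin{equation}\label{eq:II}
\E(\mathcal I_a\mathcal I_{d+a'})\lesssim m^{\gamma-2}(\log m)^\nu .
\end{equation}

\step{Conclusion.}
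Let $\bm\Sigma_\Theta$ be the matrix of $\rho_\Theta$ at $\bm T$. At most $J$ of the vectors $f_a(\bm T)$ are nonzero, so
\[
\|\bm\Sigma_0^{-1/2}(\bm\Sigma_\Theta-\bm\Sigma_0)\bm\Sigma_0^{-1/2}\|_F^2\le4J^2c_0^2m^{-2\beta}\sum_{a,a'\le d}\Theta_{aa'}^2\,\mathcal I_a\mathcal I_{d+a'} .
\]
Use $\|\Theta\|_F^2\le d$ together with \eqref{eq:KL}, \eqref{eq:sandwich} and \eqref{eq:II}. The laws of the full data then satisfy
\[
\frac{\mathrm{KL}(P_\Theta\|P_0)}{\log|\mathcal T|}\lesssim n\,m^{-(2\beta+3-\gamma)}(\log m)^\nu .
\]
Take $d=\lceil C_1(n\log^\nu n)^{1/(2\beta+3-\gamma)}\rceil$. For a large constant $C_1$ and all large $n$, the ratio is at most $1/4$. Fano's inequality and \eqref{eq:sepm} give a lower bound of order $m^{-\beta/2}\asymp\tau_n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Assumptions~\ref{as:design} and~\ref{as:rho} hold with $\beta=2$ and some $L$. The uniform Lipschitz bound and the moment bound give $\sup_t|g_t(0)|<\infty$. Hence the moment conditions of Assumption~\ref{as:marg} hold for every $q$, and $\Pp(|X(t)|>B)\lesssim e^{-cB^2}$ uniformly in $t$. By \eqref{eq:growth},
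\[
\mathsf d(F_t,F_s)^2\le\sup_x|F_t(x)-F_s(x)|\lesssim Be^{CB}|t-s|+e^{-cB^2}.
\]
With $B^2=c^{-1}\log(e/|t-s|)$, the right side is $O(|t-s|^{4/5})$. Thus Assumption~\ref{as:marg} holds with $\alpha=2/5$ and $q=40$, and $b=19/90>1/5$.

For $\beta=2$ and every $J\ge4$, we have $\gamma=2$, $\nu=0$ and $\tau_n=n^{-1/5}$. Apply Theorem~\ref{thm:main}(a) to four observations per subject. For the lower bound, apply Theorem~\ref{thm:main}(b) with $J=\sup_iJ_i$, noting that a generator may discard observations.
\end{proof}

\subsection{Additional Lemmas}

\begin{Lemma}\label{lem:diff}
Under Assumption~\ref{as:rho}, $\|Z(t_0)-Z(t_1)\|_2^2\lesssim|t_0-t_1|^{e_1}$. If $\beta>2$ and $t_0,t_1,t_2$ lie in an interval of length $D$, with $t_1\ne t_2$, then the difference of order $2$ satisfies $\|\Delta_{\bm t}Z\|_2^2\lesssim|t_0-t_1|^2D^{e_2}$.
\end{Lemma}

\begin{proof}
The functional $\rho\mapsto\rho(t,t)-\rho(t,s)-\rho(s,t)+\rho(s,s)$ vanishes on affine functions. Taylor's theorem bounds it by $O(|t-s|^{\min(\beta,2)})$, which is the first claim.

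If $\beta>2$, then $Z$ has a mean-square derivative $Z'$ with covariance $\partial_t\partial_s\rho$, whose $C^{\beta-2}$ norm is at most $L$. The same argument gives $\|Z'(t)-Z'(s)\|_2^2\lesssim|t-s|^{e_2}$. Now apply Minkowski's inequality to
\[
\Delta_{\bm t}Z=(t_0-t_1)\int_0^1\big\{Z'(t_1+y(t_0-t_1))-Z'(t_1+y(t_2-t_1))\big\}\dd y.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:hermite}
Let $(\xi,\xi')$ be jointly Gaussian with standard marginals. If $g$ is locally absolutely continuous and $g(\xi)$ and $g'(\xi)$ are square integrable, then $\|g(\xi)-g(\xi')\|_2\le\|g'(\xi)\|_2\|\xi-\xi'\|_2$.
\end{Lemma}

\begin{proof}
This is the usual Hermite proof of the Gaussian Poincar\'e inequality. Let $c=\E\xi\xi'$, and let $a_k$ be the coefficients of $g$ in the orthonormal Hermite basis. Then
\[
\E\{g(\xi)-g(\xi')\}^2=2\sum_ka_k^2(1-c^k)\le2(1-c)\sum_kka_k^2=\E(\xi-\xi')^2\,\E g'(\xi)^2.\qedhere
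\]
\end{proof}

\begin{Lemma}\label{lem:sep}
Centered random vectors $\bm y,\bm y'$ with covariance matrices $\bm C,\bm C'$ satisfy
\[
\|\bm C-\bm C'\|_F\le\big(\|\bm C\|_{\op}^{1/2}+\|\bm C'\|_{\op}^{1/2}\big)W_2(\bm y,\bm y').
\]
\end{Lemma}

\begin{proof}
For any coupling, put $\bm x=\bm y-\bm y'$. Then $\bm C-\bm C'=\E\bm x\bm y^\top+\E\bm y'\bm x^\top$. By Cauchy--Schwarz, the $i$th row of $\E\bm x\bm y^\top$ has Euclidean norm at most $\|x_i\|_2\|\bm C\|_{\op}^{1/2}$. Hence $\|\E\bm x\bm y^\top\|_F^2\le\|\bm C\|_{\op}\E\|\bm x\|^2$. The second term is bounded in the same way. Taking the infimum over couplings proves the lemma.
\end{proof}

\end{document}
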